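# The Price of a Limited Lifetime: Exact Medium-Run Efficiency of Stochastic Learning Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a coverage game with marginal contribution utilities, every Nash equilibrium achieves at least half of the optimal welfare, and every stochastically stable state achieves all of it. We determine what is guaranteed on the time scales between these two predictions. Normalize the optimum to one, let every player be small, and run Log-Linear Learning (LLL) or Metropolis Learning (ML) for $e^{h/T}$ steps at low noise $T$. The worst-case average welfare is exactly $\min\{1,(1+h+\sqrt{h^2+2h})/2\}$, both for coverage and for general monotone submodular objectives. This follows from a sharp inequality between the exit height of a cycle and its potential. We also find the exact guarantees of a family of redesigned utilities. For coverage games, the best guarantee over all utility rules is $1-1/e+(\frac12+o(1))\sqrt{h/e}$ as $h\to0$, and we give it in closed form for $h\ge25/192$. No rule guarantees optimality before $h=1/4$.

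## I. Introduction

Game-theoretic solutions to coverage problems come with two kinds of guarantees. Under marginal contribution utilities, every Nash equilibrium (NE) is within a factor of two of the optimum [3]. If the players follow LLL, then the steady state concentrates on the optimum as the noise vanishes [2].

Jaleel and Shamma [1] pointed out that a system with a limited lifetime may never see this steady state. They described the medium run of LLL and ML through the cycles of the induced Markov chain, and illustrated it on a sensor coverage game. A cycle $\Pi$ has an exit height $H_e(\Pi)$, which says how long the chain stays there. It also has a potential $\phi(\Pi)$, which in their game says how well the network performs meanwhile. We ask how these two numbers constrain each other. *How inefficient can a long-lived cycle be, and what welfare does a given lifetime guarantee?*

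Earlier guarantees concern equilibria. Gairing [4] raised the factor $1/2$ to $1-1/e$ by redesigning the utilities, and Filmus and Ward [5] gave a corresponding potential for submodular objectives. Ramaswamy, Paccagnan and Marden [6] found the trade-off between the worst and the best equilibrium when each action covers one target. Closest in motivation are Seaton and Brown [7], [8], who showed that nearly worst-case equilibria are fragile. Their measures are payoff perturbations and unilateral margins, whereas an exit height can accumulate over the moves of a constant fraction of the players.

The closest tools come from two other problems. Ferguson et al. [9] bound the welfare of $k$-strong equilibria by averaging over coalitions that switch to an optimum. We borrow this averaging and their type of symmetric worst-case game. Coalitions jump over the intermediate profiles, and it is the loss at those profiles that we must control. Ohsaka and Matsuoka [10] study such losses for submodular functions under a cardinality constraint. They connect any two solutions while keeping half of the smaller value, and show that paths inside the union of the two cannot always keep more than $3/4$. Switching in random order is also a known device in reconfiguration [11]. None of these results gives welfare as a function of lifetime, or the utilities that suit a given lifetime.

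*Contributions*

- We prove that, for small players, a suboptimal cycle with $\phi(\Pi)\ge1/2$ satisfies $H_e(\Pi)\le(2\phi(\Pi)-1)^2/(4\phi(\Pi))+o(1)$.
- We compute the exact efficiency of LLL and ML at every horizon $h$, for a family of utilities that runs from the design of [4], [5] to marginal contribution.
- We optimize over all coverage rules, to leading order for short horizons and exactly for long ones.
- For coverage minus sensing cost, the objective of [1], we show that the worst-case loss over arbitrary footprints and costs is exactly $(1-2\sqrt h)^+$.

## II. Background

### A. Stochastic Learning Dynamics

Consider a game with $n$ players, action sets $A_i$ of size at most $m$, and potential $\phi$. At each step one player is activated uniformly at random. Under LLL it chooses an action with probability proportional to $e^{U_i/T}$. Under ML it proposes a uniformly random action and accepts it with probability $\min\{1,e^{\Delta U_i/T}\}$. Let $P$ be the transition matrix. Our estimates use two properties shared by both dynamics.

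1. $P$ is reversible with respect to $\pi\propto e^{\phi/T}$.
2. A given player is activated and chooses a given best response with probability at least $1/(nm)$.

All statements below hold for both LLL and ML.

### B. Cycles and Depth

A path is a sequence of profiles in which one player moves at each step. The *depth* $H(x)$ is the least $\beta\ge0$ such that some path from $x$ to a profile of larger potential stays in $\{\phi\ge\phi(x)-\beta\}$. It is called the stability level in [12].

Let $\Pi$ be a cycle that contains no potential maximizer, and let $x\in\Pi$ attain $\phi(\Pi)=\max_\Pi\phi$. Then
$$H_e(\Pi)\le H(x).\tag{1}$$
Indeed, the communication altitude satisfies $A_c(x,y)\le\phi(\Pi)-H_e(\Pi)$ for $y\notin\Pi$ (see [13] and [1, Sec. V]). Moreover, $A_c(x,y)$ is at least the minimum of $\phi$ on any path from $x$ to $y$, because each move can be routed through a best response of the mover. We use (1) only in Corollary 5.3.

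### C. Submodular and Coverage Games

We take the sets $A_i$ to be disjoint and regard a profile as a set of actions. The welfare $W$ is a monotone submodular function on sets of actions, with $W(\emptyset)=0$. Units are chosen so that the largest welfare of a profile is $1$. The game is *$\delta$-fine* if $W(\{\alpha\})\le\delta$ for every action $\alpha$.

A *design* specifies a set function $\phi$ and the utilities $U_i(a)=\phi(a)-\phi(a\setminus a_i)$, for which $\phi$ is a potential. Marginal contribution is the design $\phi=W$.

In a *coverage game*, each action covers a set of targets $r$ with values $v_r\ge0$, and $W$ is the value covered. A *rule* is a sequence $1=f(1)\ge f(2)\ge\dots\ge0$. It defines the design
$$\phi(S)=\sum_r v_rF(|S|_r),\qquad F(k)=f(1)+\dots+f(k),$$
where $|S|_r$ counts the actions in $S$ that cover $r$. The condition $f(1)=1$ prevents a designer from rescaling $T$.

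Let $S[p]$ retain each element of $S$ independently with probability $p$. For monotone submodular $W$, the function $p\mapsto\mathbb EW(S[p])$ is nondecreasing and concave [14]. In particular [15], for every set $X$,
$$\mathbb EW(X\cup S[p])\ge(1-p)W(X)+pW(S).\tag{2}$$
Differentiation gives, for any set function,
$$p\,\frac{d}{dp}\mathbb EW(S[p])=\mathbb E\sum_{\alpha\in S[p]}\big(W(S[p])-W(S[p]\setminus\alpha)\big).\tag{3}$$

### D. Efficiency at a Horizon

For a horizon $h>0$, the lifetime is $L=\lceil e^{h/T}\rceil$. Starting from $a$, the expected fraction of the lifetime spent at $x$ is
$$u(x)=\frac1L\sum_{l=0}^{L-1}P^l(a,x).$$

**Definition 2.1.** *The efficiency of a design at horizon $h$ is*
$$\mathrm{Eff}(h)=\lim_{\delta\to0}\ \inf_{\delta\text{-fine games}}\ \min_a\ \liminf_{T\to0}\ \sum_xu(x)W(x).$$
*For a rule $f$ we write $\mathrm{Eff}_f(h)$, with the infimum taken over coverage games.*

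## III. Motivation: A Long-Lived Equilibrium

Give player $i$ two actions $x_i$ and $z_i$, and fix $\rho\in(1/2,1)$. For each ordered pair $i\ne j$, a target of value $\rho/(n(n-1))$ is covered by $x_i$ and by $z_j$. Each $z_j$ also covers a private target of value $(1-\rho)/n$. Thus $W(x)=\rho$ and $W(z)=1$. When $\ell$ players have switched from $x$ to $z$, the welfare is
$$\rho-\rho\,\frac{\ell(n-\ell)}{n(n-1)}+(1-\rho)\frac\ell n.\tag{4}$$
Every path from $x$ to $z$ passes through every value of $\ell$. Under marginal contribution, the depth of $x$ therefore tends to $(2\rho-1)^2/(4\rho)$ as $n\to\infty$.

We will show that no submodular game with small players is worse. Smallness is needed, since for $n=2$ the depth is the larger number $\rho-1/2$.

For $\kappa,\rho\in(0,1]$, define
$$D_\kappa(\rho)=\max_{0\le s\le1}\big[\kappa\rho s(1-s)-(1-\rho)s\big]=\frac{\big([(1+\kappa)\rho-1]^+\big)^2}{4\kappa\rho}.$$
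This is nondecreasing in $\kappa$ and in $\rho$. The larger root of $((1+\kappa)\rho-1)^2=4\kappa\rho h$ is
$$R_\kappa(h)=\frac{1+\kappa+2\kappa h+2\sqrt{\kappa h(1+\kappa+\kappa h)}}{(1+\kappa)^2}.$$

## IV. Paths and Traps

### A. Occupation of a Profile

We call $x$ an *$h$-trap* if every $y\ne x$ reachable from $x$ by a path inside $\{\phi\ge\phi(x)-h\}$ has $\phi(y)<\phi(x)$. The next lemma is a time-averaged form of standard metastability estimates.

**Lemma 4.1.**

1. *Suppose that a path of $\ell$ steps leads from $x$ to $y$ inside $\{\phi\ge\phi(x)-\beta\}$, and that $\phi(y)\ge\phi(x)+\sigma$. Then, from every initial profile,*
$$u(x)\le e^{-\sigma/T}+2\ell nm\,e^{(\beta-h)/T}.$$
2. *If the chain starts at an $h$-trap $x$, then $u(x)\to1$ as $T\to0$.*

*Proof.* Consider the electrical network with conductances $\pi(b)P(b,b')$ [16, Ch. 9]. Let $V$ be the voltage of a unit current from $x$ to $y$, with $V(y)=0$. Then $0\le V\le\mathcal R$, where $\mathcal R$ is the effective resistance. By reversibility,
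$$\frac{u(x)}{\pi(x)}-\frac{u(y)}{\pi(y)}=\sum_bV(b)\,(u-uP)(b)=\frac{V(a)-P^LV(a)}{L}\le\frac{\mathcal R}{L}.$$
Route each step of the path through a best response of the mover. This gives at most $2\ell$ edges, each of conductance at least $\pi(x)e^{-\beta/T}/(nm)$. Hence $\pi(x)\mathcal R\le2\ell nm\,e^{\beta/T}$, which proves the first claim.

For the second, stationarity gives $P^l(x,y)\le e^{(\phi(y)-\phi(x))/T}$ for all $l$. By a union bound, the probability of entering $\{\phi<\phi(x)-h\}$ before time $L$ tends to zero. Each $y\ne x$ reachable without entering that set has $P^l(x,y)\to0$ uniformly in $l$. ∎

In particular, $u(x)\to0$ whenever $x$ is not a NE.

### B. Switching in Random Order

Fix profiles $x$ and $z$, and let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. In the profile $y_s$, player $i$ plays $z_i$ if $\xi_i\le s$ and $x_i$ otherwise. Put $M(s)=\mathbb E\phi(y_s)$.

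**Lemma 4.2.** *Let $\phi$ be monotone and submodular on the subsets of $x\cup z$, with $\phi(\emptyset)=0$ and $\phi(\{\alpha\})\le\delta\le1$ for all $\alpha$. Suppose that*
$$\sum_{\alpha\in S}\big(\phi(S)-\phi(S\setminus\alpha)\big)\le2\tag{5}$$
*whenever $S$ contains at most one action of each player. Let $t\in(0,1]$. Then there is a path of at most $n$ steps from $x$ along which $\phi\ge\min_{[0,t]}M-5\delta^{1/3}$, and at whose endpoint $\phi\ge M(t)-5\delta^{1/3}$. For $t=1$ the endpoint is $z$.*

*Proof.* Let $J=\lceil\delta^{-1/3}\rceil+1$ and $\eta=t/J$. For $0\le j<J$, let $S_j$ contain $z_i$ if $\xi_i\le j\eta$, contain $x_i$ if $\xi_i>(j+1)\eta$, and contain no action of player $i$ otherwise. Set $S_J=y_t$.

For $j<J$, we have $S_j\subseteq y_s$ for all $s\in[j\eta,(j+1)\eta]$. Moreover, $S_j$ has the law of $y_{s'}[1-\eta]$, where $s'=j\eta/(1-\eta)\le t$. By (3) and (5),
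$$\mathbb E\phi(S_j)\ge M(s')-\frac{2\eta}{1-\eta}\ge M(s')-2\delta^{1/3}.$$

The Efron–Stein inequality [17] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on $\xi_i$. Take $Z=\phi(S_j)$, and obtain $Z_i$ by deleting the action of player $i$. The differences lie in $[0,\delta]$ and sum to at most $2$. Thus $\operatorname{Var}\phi(S_j)\le2\delta$ for all $j\le J$. With positive probability, therefore,
$$\sum_{j=0}^J\big(\phi(S_j)-\mathbb E\phi(S_j)\big)^2\le2\delta(J+1)\le8\delta^{2/3}.$$
Choose such an outcome with the $\xi_i$ distinct and positive. By monotonicity, $(y_s)_{0\le s\le t}$ is the required path. ∎

### C. Construction of Traps

We now generalize the game of Section III. For a rule $f$ and $k\ge0$, let
$$g_k(s)=F(k)-\mathbb EF\big(\mathrm{Bin}(k,1-s)+\mathrm{Ber}(s)\big),$$
with independent summands. This is the expected loss of potential at a unit target covered by $k$ players in $x$ and by one other player in $z$. With $\kappa=1-f(2)$, direct calculation gives
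$$\begin{gathered}g_0(s)=-s,\qquad g_1(s)=\kappa s(1-s),\\ g_2(s)=f(2)s+\kappa s^2(1-s)+(f(2)-f(3))\,s(1-s)^2,\end{gathered}\tag{6}$$
and $g_k'(0)=kf(k)-f(k+1)$ for $k\ge1$. Concavity of $F$ gives $-s\le g_k(s)\le sF(k)$. For a measure $\theta$ on $\{0,1,\dots\}$, put $g_\theta=\sum_k\theta_kg_k$.

**Proposition 4.3.** *Let $\theta$ be a probability measure with $\sum_k\theta_kF(k)<\infty$, and let $s_0\in(0,1]$. Suppose that $g_\theta\ge0$ on $[0,s_0]$, and that either $g_\theta(s_0)\ge h$ or $s_0=1$. Then $\mathrm{Eff}_f(h)\le1-\theta_0$.*

*Proof.* We may assume $\theta_0>0$. Fix a small $\eta>0$, and choose $k_0\ge1$ with $\sum_{k>k_0}\theta_kF(k)\le\eta/2$. Delete the mass above $k_0$, remove mass $\eta$ from $0$, and renormalize. The resulting measure $\theta'$ has $\theta'_0=\theta_0+O(\eta)$ and
$$g_{\theta'}(s)\ge g_\theta(s)+\eta s/2\qquad(0\le s\le s_0).$$

Take $n>k_0$ players with actions $x_i,z_i$. For each $k\le k_0$, each set $I$ of $k$ players and each $j\notin I$, create a target covered by $z_j$ and by the $x_i$ with $i\in I$. Divide the value $\theta'_k$ equally among the targets with $|I|=k$. The game is $(k_0/n)$-fine, with $W(z)=1$ and $W(x)=1-\theta'_0$.

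Suppose that $\ell$ players have switched to $z$. The loss $\phi(x)-\phi$ is a fixed linear combination of the numbers $\binom{\ell}{j}/\binom nj$, $1\le j\le k_0+1$. Replacing these by $(\ell/n)^j$ gives $g_{\theta'}(\ell/n)$, and changes each by $O(\ell/n^2)$. For large $n$, the loss is therefore at least
$$g_\theta(\ell/n)+\frac{\eta\ell}{4n}>0\qquad(1\le\ell\le\lfloor s_0n\rfloor).$$
If $s_0=1$, then $x$ is the unique potential maximizer. Otherwise, by continuity of $g_\theta$, the loss at $\ell=\lfloor s_0n\rfloor$ exceeds $h$ for large $n$. In both cases $x$ is an $h$-trap. Apply Lemma 4.1, and let $n\to\infty$ and then $\eta\to0$. ∎

Taking $\theta_0=1-\rho$ and $\theta_1=\rho$ shows that $\mathrm{Eff}_f(h)\le\rho$ whenever $D_\kappa(\rho)\ge h$. Hence
$$\mathrm{Eff}_f(h)\le R_\kappa(h)\qquad\text{if }\kappa=1-f(2)>0.\tag{7}$$

## V. Medium-Run Efficiency of LLL and ML

### A. A Family of Designs

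For $t\in(0,1]$, set $p_0=c_0=1$ and
$$p_{j+1}=(1-t)p_j,\qquad c_{j+1}=(1-tp_j)c_j,\qquad\rho_t=1-\prod_{j\ge0}(1-tp_j).$$
Since $\sum_jtp_j=1$, we have $\rho_t\ge1-1/e$. Define
$$\phi_t(S)=\frac t{\rho_t}\sum_{j\ge0}c_j\,\mathbb EW(S[p_j]).$$
Averaging $W$ over random subsets is the idea of Filmus and Ward [5], whose potential is the limit as $t\to0$. At the other end, $\phi_1=W$.

The weights $\mu_j=tc_jp_j/\rho_t=(c_j-c_{j+1})/\rho_t$ are nonincreasing and sum to one. Put $\kappa_t=\sum_j\mu_jp_j$. Then
$$\rho_t(1-t)\kappa_t=\sum_j(c_j-c_{j+1})p_{j+1}=1-t\sum_jc_jp_j=1-\rho_t.\tag{8}$$
In coverage games, $\phi_t$ comes from the rule $f_t(k)=\sum_j\mu_j(1-p_j)^{k-1}$, and $1-f_t(2)=\kappa_t$.

In a $\delta$-fine game, $\phi_t$ satisfies the hypotheses of Lemma 4.2. It is monotone and submodular, and it agrees with $W$ on single actions. Write $w(p)=\mathbb EW(S[p])$. By (3) and concavity, the left side of (5) is
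$$\frac t{\rho_t}\sum_jc_jp_jw'(p_j)\le\frac1{\rho_t}\sum_j(p_j-p_{j+1})w'(p_j)\le\frac{W(S)}{\rho_t}\le2.$$

**Proposition 5.1.** *For $\phi=\phi_t$, all profiles $x,z$, and $0\le s\le t$,*
$$M(s)-\phi_t(x)\ge s\big(W(z)-W(x)\big)-\kappa_t\,s(1-s)\,W(x).$$

*Proof.* Let $w(p)=\mathbb EW(x[p])$. In $y_s[p]$, player $i$ contributes $x_i$ with probability $p(1-s)$ and $z_i$ with probability $ps$, and these events are exclusive. Make them independent, one player at a time. Given the set $S$ contributed by the others, this lowers the expected welfare by
$$p^2s(1-s)\big[W(S\cup x_i)+W(S\cup z_i)-W(S)-W(S\cup x_i\cup z_i)\big]\ge0.$$
Applying (2) to the independent version gives
$$\mathbb EW(y_s[p])\ge(1-ps)\,w(p(1-s))+psW(z).\tag{9}$$

Write $s=\lambda t$ and $w_j=w(p_j)$. Concavity gives $w(p_j(1-s))\ge(1-\lambda)w_j+\lambda w_{j+1}$. Hence, at $p=p_j$, the first term on the right of (9) is at least
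$$(1-\lambda)w_j+\lambda(1-tp_j)w_{j+1}-tp_j\lambda(1-\lambda)(w_j-w_{j+1}).$$
Multiply by $tc_j/\rho_t$ and sum over $j$. Since $\sum_j(c_{j+1}w_{j+1}-c_jw_j)=-W(x)$, we obtain
$$M(s)-\phi_t(x)\ge sW(z)-\frac{sW(x)}{\rho_t}-t\lambda(1-\lambda)\sum_j\mu_j(w_j-w_{j+1}).\tag{10}$$

The numbers $d_j=w_j-p_jW(x)$ are nonnegative by concavity, and $d_0=0$. Thus
$$\sum_{j\ge0}\mu_j(d_j-d_{j+1})=\sum_{j\ge1}(\mu_j-\mu_{j-1})d_j\le0.$$
The sum in (10) is therefore at most $W(x)\sum_j\mu_j(p_j-p_{j+1})=t\kappa_tW(x)$. So the last term of (10) is at least $-\kappa_ts(t-s)W(x)$. Substituting $1/\rho_t=1+(1-t)\kappa_t$ from (8) completes the proof. ∎

### B. The Exact Guarantee

**Theorem 5.2.** *For every $t\in(0,1]$ and $h>0$, the design $\phi_t$ has*
$$\mathrm{Eff}(h)=\min\{\rho_t,\ R_{\kappa_t}(h)\},$$
*whether the infimum is taken over submodular games or over coverage games. In particular, marginal contribution has*
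$$\mathrm{Eff}(h)=\min\Big\{1,\ \frac{1+h+\sqrt{h^2+2h}}2\Big\}.$$

*Proof.* Fix a positive $\rho<\min\{\rho_t,R_{\kappa_t}(h)\}$. Let $z$ be optimal and let $W(x)\le\rho$. Proposition 5.1 and (8) give
$$M(t)\ge\phi_t(x)+t(1-\rho/\rho_t),\qquad\min_{[0,t]}M\ge\phi_t(x)-D_{\kappa_t}(\rho).$$
Here $D_{\kappa_t}(\rho)<h$. For small $\delta$, Lemma 4.2 therefore supplies a path to which Lemma 4.1 applies with $\sigma>0$ and $\beta<h$. So $u(x)\to0$ for every such $x$, and $\mathrm{Eff}(h)\ge\rho$.

For the reverse inequality it suffices to consider coverage games. The bound $R_{\kappa_t}(h)$ is (7), and $\rho_1=1$. It remains to prove $\mathrm{Eff}_{f_t}(h)\le\rho_t$ for $t<1$.

For $\gamma\in(0,1)$, let $\nu$ be the Sibuya distribution, defined by $\sum_{k\ge1}\nu_ks^k=1-(1-s)^\gamma$. It satisfies $\nu_{k+1}=\nu_k(k-\gamma)/(k+1)$. Put
$$A=\sum_j\mu_jp_j^{\gamma-1}=\sum_k\nu_kF(k),\qquad A'=\sum_j\mu_jp_j^\gamma\le1.$$
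Since $1-\rho_t\le c_j\le1$ and $\rho_t<1$, the number $A$ is finite and tends to infinity as $\gamma\to0$. Fix $\gamma$ with $A(1-\gamma)\ge2$.

If $k\sim\nu$ and $N=\mathrm{Bin}(k,1-s)+\mathrm{Ber}(s)$, then $\mathbb E(1-p)^N=(1-ps)(1-p^\gamma(1-s)^\gamma)$. Consequently,
$$\Lambda(s):=\frac{g_\nu(s)}s=A\,\frac{1-(1-s)^\gamma}s+A'(1-s)^\gamma-1.$$
For $k\ge1$, the coefficient of $s^k$ in $\Lambda$ is $A\nu_{k+1}-A'\nu_k\ge0$. So $\Lambda$ is convex and nondecreasing on $[0,1]$.

Let $q=1/\rho_t-1$. Telescoping gives
$$g_\nu(t)=\frac t{\rho_t}\sum_j\big(c_jp_j^\gamma-c_{j+1}p_{j+1}^\gamma\big)-t=qt,$$
so $\Lambda(t)=q$. By (6) and (8), $g_1(s)/s=q+\kappa_t(t-s)$.

Add to $\nu$ the mass $\lambda=\Lambda'(t)/\kappa_t$ at $1$ and the mass $(1+\lambda)q$ at $0$, and normalize to obtain $\theta$. Then $g_\theta(s)/s$ is a positive multiple of
$$\Lambda(s)-\Lambda(t)-\Lambda'(t)(s-t),$$
which is nonnegative by convexity. Since $1-\theta_0=1/(1+q)=\rho_t$, Proposition 4.3 with $s_0=1$ completes the proof. ∎

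**Corollary 5.3.** *In a $\delta$-fine game with marginal contribution utilities, every cycle $\Pi$ that contains no optimum satisfies*
$$H_e(\Pi)\le D_1(\phi(\Pi))+5\delta^{1/3}\le\tfrac14+5\delta^{1/3},$$
*where $D_1(\rho)=(2\rho-1)^2/(4\rho)$ for $\rho\ge1/2$ and $D_1(\rho)=0$ otherwise.*

*Proof.* Apply Proposition 5.1 and Lemma 4.2 with $t=1$, where $x$ is a best profile of $\Pi$ and $z$ is optimal. Then use (1). ∎

Under marginal contribution, a welfare of $1/2+\varepsilon$ thus needs only the horizon $2\varepsilon^2/(1+2\varepsilon)$. A welfare of $3/4$ needs $h=1/12$, and optimality needs $h=1/4$.

The lower bound is also quantitative in $T$. For small $\delta$, its proof bounds the fraction of time spent at welfare at most $\rho$ by $m^n(1+2n^2m)e^{-c/T}$, where $c>0$ depends only on $t$, $h$ and $\rho$. A noise level equal to a small multiple of $1/(n\log m)$ therefore suffices.

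## VI. Comparative Analysis of Utility Designs

The ranking of rules depends on the lifetime. Gairing's rule has the best guarantee over equilibria, but it gains nothing from time. Under that rule there are games whose best NE has welfare arbitrarily close to $1-1/e$ [6], and taking disjoint copies makes them fine. Marginal contribution overtakes it at $h=D_1(1-1/e)\approx0.028$. We therefore study
$$\mathrm{Eff}^*(h)=\sup_f\mathrm{Eff}_f(h).$$

### A. Short Horizons

**Theorem 6.1.** *As $h\to0$,*
$$\mathrm{Eff}^*(h)=1-\frac1e+\Big(\frac12+o(1)\Big)\sqrt{\frac he}.$$
*The rules $f_t$, with $t\sim2\sqrt{eh}$, attain this expansion.*

*Proof.* Write $\rho_0=1-1/e$ and $q_0=1/(e-1)$. Expanding the logarithms gives $-\log(1-\rho_t)=1+t/4+O(t^2)$. Hence $\rho_t=\rho_0+t/(4e)+O(t^2)$. By Theorem 5.2 and (8), the rule $f_t$ has efficiency $\rho_t$ at the horizon
$$D_{\kappa_t}(\rho_t)=\frac{t^2(1-\rho_t)}{4(1-t)}=\frac{t^2}{4e}\,(1+O(t)).$$
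This proves the lower bound.

For the upper bound, take any sequence $h\to0$ and rules $f$, depending on $h$, with $\mathcal E:=\mathrm{Eff}_f(h)\ge\rho_0$. After passing to a subsequence, $f$ converges pointwise to a rule $\bar f$.

*Step 1: the limiting rule.* We claim that $k\bar f(k)-\bar f(k+1)\le q_0$ for all $k\ge1$. If this fails for some $k$, there is $\rho<\rho_0$ such that the measure $\theta_0=1-\rho$, $\theta_k=\rho$ has $g_\theta'(0)>0$ under $\bar f$. The coefficients of the polynomial $g_\theta$ converge along the sequence. So eventually $g_\theta(s)\ge cs$ on a fixed interval $[0,s_0]$, with a fixed $c>0$. Proposition 4.3 then gives $\mathcal E\le\rho$, a contradiction.

On the other hand,
$$\sum_{k\ge1}\frac{k\bar f(k)-\bar f(k+1)}{k!}=\bar f(1)=1=\sum_{k\ge1}\frac{q_0}{k!}.$$
Hence $k\bar f(k)-\bar f(k+1)=q_0$ for every $k\ge1$. In particular, $\kappa=1-f(2)\to q_0$.

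Let $\Sigma_i=\sum_{j\ge0}\bar f(j+i)/j!$. Summing the equalities with weights $1/(k-1)!$ gives $\Sigma_1=eq_0$. Summing them over $k\ge2$ with weights $1/(k-2)!$ gives $2\Sigma_2=eq_0$.

*Step 2: a deep trap.* Let
$$K(s)=\mathbb E\big[f(N_s+1)-f(N_s+2)\big],\qquad N_s\sim\mathrm{Poisson}(1-s).$$
Then $K(0)\to(\Sigma_1-\Sigma_2)/e=q_0/2$. Also $|K(s)-K(0)|\le s$, since the integrand lies in $[0,1]$ and the two Poisson laws are within $s$ in total variation.

For $\theta=\mathrm{Poisson}(1)$ we have $g_\theta(s)=\mathbb EF(N_0)-\mathbb EF(N_s)-s\,\mathbb Ef(N_s+1)$. Hence $g_\theta'(s)=-sK(s)$, and
$$g_\theta(s)\ge-K(0)s^2/2-s^3/3.$$

Fix $\gamma\in(1/4,1/e)$. Remove mass $\gamma$ from $\theta_1$ and mass $\gamma\kappa$ from $\theta_0$. By (6), this adds $\gamma\kappa s^2$ to $g_\theta$. Since $\gamma\kappa-K(0)/2\to(\gamma-1/4)q_0>0$, the new function is eventually at least $cs^2-s^3/3$ for a fixed $c\in(0,1)$. Normalize the measure and apply Proposition 4.3 with $s_0=c$. For small $h$ this gives
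$$\mathcal E\le\frac{\rho_0-\gamma}{1-\gamma(1+\kappa)},\qquad\text{that is,}\qquad\mathcal E-\rho_0\le\gamma\big[(1+\kappa)\mathcal E-1\big].$$

*Step 3: a shallow trap.* By (7),
$$(1+\kappa)\mathcal E-1\le2\sqrt{\kappa R_\kappa(h)h}=(2+o(1))\sqrt{h/e},$$
because $\kappa R_\kappa(h)\to q_0\rho_0=1/e$. Combine this with Step 2 and let $\gamma\downarrow1/4$. ∎

### B. Long Horizons

**Theorem 6.2.** *For $0<h\le1/4$,*
$$\mathrm{Eff}^*(h)\le\rho^\circ(h):=\frac{6+4h+2\sqrt{3h+4h^2}}9.$$
*Equality holds for $25/192\le h\le1/4$. It is attained by the rule $f=(1,q,0,0,\dots)$ with $q=1/\rho^\circ(h)-1$.*

*Proof.* Put $\rho=\rho^\circ(h)$ and $q=1/\rho-1$. Then $2/3<\rho\le1$ and
$$h=\frac{(3\rho-2)^2}{4(2\rho-1)}=D_{1-q}(\rho).$$
Let $f$ be any rule. If $f(2)\le q$, then $D_\kappa(\rho)\ge h$, so $\mathrm{Eff}_f(h)\le\rho$. If $f(2)>q$, take $\theta_0=1-\rho$ and $\theta_2=\rho$. By (6), $g_\theta\ge0$ on $[0,1]$, and Proposition 4.3 again gives $\mathrm{Eff}_f(h)\le\rho$.

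Now let $h\ge25/192$, which means $q\le1/7$, and take $f=(1,q,0,\dots)$. Put
$$B=\frac h\rho=\frac{(1-2q)^2}{4(1-q)}\ge\frac{25}{168}>\frac4{27}.$$
By (6), we have $g_1(s)-qs\le B$ and
$$g_2(s)-qs=(1-q)s^2(1-s)+qs(1-s)^2\le\frac4{27}\le B.$$

Let $z$ be optimal and let $W(x)\le\rho'<\rho$. We bound the expected loss $F(|x|_r)-\mathbb EF(|y_s|_r)$ at each target $r$.

*Case 1: only $z$ covers $r$.* The loss is at most $-s$.

*Case 2: only $x$ covers $r$.* By concavity, the loss is at most $sF(|x|_r)\le(1+q)s$.

*Case 3: both cover $r$.* If one player covers $r$ in both profiles, the loss is at most $qs$. Otherwise, let $k=\min\{|x|_r,2\}$. Then $F(|x|_r)=F(k)$, and $|y_s|_r$ stochastically dominates $\mathrm{Bin}(k,1-s)+\mathrm{Ber}(s)$. So the loss is at most $g_k(s)\le qs+B$.

Summing over the targets and using $W(z)=1$ gives
$$\phi(x)-M(s)\le BW(x)+s\big[(1+q)W(x)-1\big]\le B\rho'<h.$$
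Moreover, $\phi(z)\ge1>(1+q)\rho'\ge\phi(x)$. Condition (5) holds because $kf(k)\le1$. Lemma 4.2 with $t=1$ and Lemma 4.1 now give $u(x)\to0$ for small $\delta$. Hence $\mathrm{Eff}_f(h)\ge\rho'$ for every $\rho'<\rho$. ∎

Since $\rho^\circ(h)<1$ for $h<1/4$, no rule guarantees optimality sooner than marginal contribution. For a required welfare $\rho\in[7/8,1)$, the best rule rewards a second cover of a target at the rate $1/\rho-1$ and ignores further covers. It shortens the horizon from $(2\rho-1)^2/(4\rho)$ to $(3\rho-2)^2/(4(2\rho-1))$.

## VII. Coverage With Sensing Costs

The sensor coverage game of [1] has potential $G=W-C$, where $C(a)=\sum_iC_i(a_i)$. Costs are nonnegative, and every sensor can switch off at no cost. We allow arbitrary footprints and costs. In this section the total value of the targets is one, and every footprint has value at most $\delta$. Define
$$\mathrm{Loss}(h)=\lim_{\delta\to0}\ \sup_{\text{games}}\ \max_a\ \limsup_{T\to0}\ \sum_xu(x)\big(\max G-G(x)\big).$$

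**Theorem 7.1.** *For every $h>0$, $\mathrm{Loss}(h)=(1-2\sqrt h)^+$.*

*Proof.* By Lemma 4.1, only Nash equilibria $x$ matter. Let $z$ maximize $G$, and put $\Delta=G(z)-G(x)$. In a NE, the cost of a sensor is at most the value that it alone covers. So in both $x$ and $z$, each cost is at most $\delta$ and the total cost is at most one. It also follows that $G(x)\ge0$, so $\Delta\le1$.

Proposition 5.1 does not use the normalization of $W$. Applying it with $t=1$, and using the additivity of costs, gives
$$\mathbb EG(y_s)-G(x)\ge s\Delta-s(1-s)\ge-(1-\Delta)^2/4.$$
Give $x_i$ the weight $C_i(z_i)$ and $z_i$ the weight $C_i(x_i)$, and let $b(S)$ be the total weight of $S$. The function $(W+b)/2$ satisfies the hypotheses of Lemma 4.2, and on the profiles $y_s$ it differs from $G/2$ by a constant. Hence some path from $x$ to $z$ loses at most $(1-\Delta)^2/4+10\delta^{1/3}$.

Fix $\Delta'>(1-2\sqrt h)^+$. For small $\delta$, Lemma 4.1 gives $u(x)\to0$ whenever $\Delta\ge\Delta'$. This proves the upper bound.

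For the lower bound, let $0<\Delta<1-2\sqrt h$. Take the game of Section III with $\rho=1$. Let $x_i$ cost $\Delta/n$, let $z_i$ be free, and add the off actions. Switching off is never better than playing $z_i$. By (4), when a fraction $s$ of the sensors has left $x$,
$$G\le G(x)-s(1-\Delta-s).$$
Since $(1-\Delta)^2/4>h$, the profile $x$ is an $h$-trap for large $n$. Its loss is $\Delta$. ∎

The extremal footprints are not disks. For the planar deployments of [1], we assert only the upper bound.

## VIII. Conclusions

In submodular games with small players, the potential of a cycle limits its exit height. This relation determines the worst-case welfare of LLL and ML at every exponential time scale, and the answer is the same for both dynamics. The choice of utilities does affect the answer, and the best choice depends on the lifetime. We found the optimal guarantee for coverage games to leading order as $h\to0$ and exactly for $h\ge25/192$. At the remaining horizons, Theorems 5.2 and 6.2 bound $\mathrm{Eff}^*(h)$ from below and above, and its exact value is open.
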